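# A Short Proof of Throughput Optimality for Collocated Networks with Service Frequency Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Many wireless applications need regular service as well as high throughput. A service frequency constraint captures this need by requiring one transmission in each frame of a link-specific length. Zheng, Cai, Li and Gao proposed the Multi-Stage Maximum Weight (MSMW) policy for such constraints, and their main theorem says that it is throughput-optimal in collocated networks. This paper gives a short proof for arrivals that are i.i.d. over time with finite second moments. The key observation is that MSMW prefers a link to a longest queue at most once in each frame of that link. One drift inequality then yields both recurrence and a queue length bound.

We also make two conventions explicit. A supported rate vector must be stable under every arrival law with that mean; for a single fixed law, the theorem holds if no set of links receives a constant positive workload. Positive recurrence refers to a bounded set of states, which gives the ordinary notion when packet counts are integers and link rates are rational. Two examples show that the theorem can fail without these conventions.

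## I. Introduction

Multimedia flows are sensitive to long pauses in service. A scheduler that always serves the longest queue achieves the best throughput, but it may neglect a lightly loaded link for a long time. Zheng *et al.* [1] therefore require link $i$ to be scheduled in each of its frames of $\delta_i$ slots. Their MSMW policy serves the links that are still waiting in their current frames, most urgent first, and gives every other slot to a longest queue. Their main result [1, Theorem 3] is that MSMW is throughput-optimal when only one link can transmit at a time.

The argument in [1] takes five lemmas and an appendix. It splits each flow into two components, compares one component with an auxiliary maximum weight system, and imports a queue length bound from [2]. That bound is transferred back to MSMW through an unspecified constant. A further drift analysis then treats the two kinds of slots separately.

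These steps can be replaced by looking at the *gap* between a link's queue and the longest queue. Serving a link loses exactly its gap in weight. This loss occurs at most once per frame, and the expected change of the gap per slot is bounded. Up to a bounded error per slot, the loss can therefore be spread evenly over the frame. The contributions are the following.

- We prove the theorem of [1], under the conventions of Section III, with three short lemmas. The only outside tools are Foster's criterion, the law of large numbers and the central limit theorem.
- The proof identifies the capacity region, including the case $\sum_i 1/\delta_i=1$, and gives an explicit bound on the mean longest queue.
- We show why the conventions are needed. MSMW can be unstable on the boundary under a degenerate arrival law, and irrational link rates can prevent any individual state from recurring.

Section II reviews earlier work, and Section III fixes the model. Section IV contains the whole proof. Section V gives the two examples, and Section VI concludes.

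## II. Related Works

Maximum weight scheduling and its analysis by a quadratic Lyapunov function are due to Tassiulas and Ephremides [3]. Gupta and Shroff [2] bounded its mean delay. It is well known that such policies tolerate outdated queue lengths, because queues change slowly, and that drift may be summed over several slots [4], [5]. Our Lemma 3 applies these ideas to the gaps, using each link's own frames.

The first rule of MSMW is earliest deadline first. Lemma 2 is thus a case of the theorem of Liu and Layland [6]. We include the standard proof by counting demand in an interval (see [7]) and claim no novelty for it.

Li, Li and Eryilmaz [8] improve service regularity by adding the time since the last service to the weight, without hard frame constraints. Jones and Modiano [9] use bounds on inter-scheduling times to meet multi-hop deadlines. The closest work is [1], from which we take the model and the policy. Our Lemma 1 refines the counting in its Lemmas 1 and 3. We know of no different proof of its main theorem, and we use none of its results.

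## III. Network Model and Preliminaries

### A. Network Model

A *collocated* network has $N$ links, of which one is scheduled in each slot $t=1,2,\dots$. We write $s_i[t]=1$ if link $i$ is scheduled and $s_i[t]=0$ otherwise. The *frames* of link $i$ are the intervals $\{k\delta_i+1,\dots,(k+1)\delta_i\}$, $k\ge0$. Let $T$ be the least common multiple of the positive integers $\delta_i$.

Link $i$ has transmission rate $r_i>0$ and channel condition $c_i>0$, and it receives $A_i[t]\ge0$ packets in slot $t$. The vectors $A[t]$ are i.i.d. over time, with mean $\lambda$ and finite second moments. Arrivals at different links may be dependent. Put
$$a_i[t]=\frac{A_i[t]}{r_ic_i},\qquad \rho_i=\frac{\lambda_i}{r_ic_i}.$$
With $x^+=\max\{x,0\}$, the queues evolve as in [1]:
$$Q_i[t+1]=(Q_i[t]-s_i[t])^++a_i[t+1]. \tag{1}$$
Unless stated otherwise, the system starts empty, so that $Q[1]=a[1]$.

**Definition 1.** A policy is *stable* for a given arrival law if the following hold.

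(i) The underlying Markov chain is positive recurrent (see Section III-B), and
$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\sum_{i=1}^N E(Q_i[t])<\infty. \tag{2}$$

(ii) Each link is scheduled in each of its frames.

In [1], (2) is used interchangeably with its version without time averaging. Appendix A shows that our theorem holds for that version too.

**Definition 2.** A policy *supports* $\lambda$ if it is stable for every arrival law as above with mean $\lambda$. The *capacity region* $\Lambda$ is the set of vectors supported by some policy. A policy is *throughput-optimal* if the set $\Lambda'$ that it supports equals $\Lambda$.

The definitions in [1] mention only the rate vector, so one could instead fix one law for each $\lambda$. We treat that reading as well. Call a law *nondegenerate* if there is no set $J$ of links for which $\sum_{i\in J}a_i[t]$ is almost surely a positive constant. Every law with $P(A[t]=0)>0$ is nondegenerate. In particular, independent Poisson arrivals are nondegenerate for every $\lambda$.

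Finally, define the *slack*
$$\gamma=\min_{\emptyset\ne J\subseteq\{1,\dots,N\}}\Big(1-\sum_{i\in J}\rho_i-\sum_{i\notin J}\frac1{\delta_i}\Big). \tag{3}$$
The term for $J$ is the fraction of slots left after carrying the traffic of $J$ and meeting the constraints of the other links.

### B. Preliminaries

The queue lengths are real numbers, and their chain need not be irreducible. We call a chain $(X_k)$ *positive recurrent* if there is a bounded set $C$ such that $\tau_C=\min\{k\ge1:X_k\in C\}$ has finite mean from every state, and this mean is bounded over starting states in $C$.

If packet counts are integers and the $r_ic_i$ are rational, the states lie on a lattice and $C$ is finite. The chain observed on $C$ is then a finite chain with bounded mean times between observations. Hence $(X_k)$ almost surely enters a closed class of positive recurrent states, which is the ordinary notion. Section V-B shows that this stronger conclusion can be false for irrational rates.

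We use Foster's criterion in the following form [10, Theorem 11.3.4].

**Theorem 1.** Let $(X_k)$ be a Markov chain, $V\ge0$ a finite measurable function, $C$ a measurable set, and $b\ge0$ a constant. If
$$E(V(X_1)\mid X_0=q)-V(q)\le-1+b\,\mathbf 1_C(q)$$
for every state $q$, then $E(\tau_C\mid X_0=q)\le V(q)+b$ for every $q$.

## IV. Multi-Stage Maximum Weight Scheduling Policy

### A. MSMW Scheduling Policy

A link is *waiting* if it has not yet been scheduled in its current frame. In a collocated network, MSMW acts as follows.

1. If some link is waiting, schedule a waiting link whose frame ends first. This is a link of smallest positive *stage* in the terminology of [1]. Among these links, prefer the longest queue.
2. Otherwise, schedule a link with the longest queue.

Remaining ties are broken by any fixed rule. All frames restart in the slots $kT+1$, so $X_k=Q[kT+1]$ is a time-homogeneous Markov chain. This is the underlying chain of Definition 1.

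### B. Performance of MSMW in Collocated Networks

Lemma 1 gives conditions that every stable policy requires. Lemmas 2 and 3 show that they suffice for MSMW.

**Lemma 1.** If some policy satisfies (2) and (ii), then $\sum_i1/\delta_i\le1$ and $\gamma\ge0$. If the arrival law is also nondegenerate, then $\gamma>0$.

*Proof.* Link $i$ uses at least $\lfloor n/\delta_i\rfloor$ of the first $n$ slots. Taking $n=T$ gives $\sum_i1/\delta_i\le1$.

Fix $J\neq\emptyset$, and let $\kappa=1-\sum_{i\notin J}1/\delta_i$, which is positive. The links of $J$ use at most $\kappa n+N$ of the first $n$ slots. By (1),
$$\sum_{i\in J}Q_i[n+1]\ge Z_n^+-N,\qquad Z_n=\sum_{t=2}^{n+1}\Big(\sum_{i\in J}a_i[t]-\kappa\Big).$$
Suppose that the steps of the random walk $Z_n$ have nonnegative mean and are not almost surely zero. Then $\liminf_n P(Z_n\ge\sqrt n)>0$, by the law of large numbers if the mean is positive and by the central limit theorem if it is zero. Thus $E(Z_n^+)\to\infty$, contradicting (2).

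So either $\sum_{i\in J}\rho_i<\kappa$, or $\sum_{i\in J}a_i[t]=\kappa$ almost surely. Nondegeneracy excludes the second case. ∎

**Lemma 2.** If $\sum_i1/\delta_i\le1$, then MSMW schedules each link in each of its frames.

*Proof.* Suppose that a frame ending in slot $d$ gets no service. Call a slot *urgent* if it gives the first service to a frame ending by slot $d$. Let $u$ be the last slot in $\{1,\dots,d\}$ that is not urgent, with $u=0$ if there is none.

The frames served in slots $u+1,\dots,d$, together with the missed frame, are $d-u+1$ distinct frames ending by slot $d$. None of them starts by slot $u$, since it would have been waiting in slot $u$ and rule 1 would have made that slot urgent. So they all lie in $\{u+1,\dots,d\}$. But this interval contains at most $\sum_i(d-u)/\delta_i\le d-u$ frames, a contradiction. ∎

For the main step, define
$$V(q)=\frac12\sum_iq_i^2,\qquad M[t]=\max_iQ_i[t],\qquad B=2N+\frac12\Big(1+\sum_iE(a_i[1]^2)\Big).$$

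**Lemma 3.** Let $\gamma>0$, and let $Q[1]$ be square integrable and independent of later arrivals. Under MSMW, for every positive multiple $n$ of $T$,
$$E(V(Q[n+1]))-E(V(Q[1]))\le Bn-\gamma\sum_{t=1}^nE(M[t]). \tag{4}$$

*Proof.* By (1), all queues have finite second moments, and
$$Q_i[t+1]^2\le(Q_i[t]-s_i[t])^2+2Q_i[t]a_i[t+1]+a_i[t+1]^2.$$
Since $a[t+1]$ is independent of $Q[t]$ and $\sum_is_i[t]^2=1$,
$$E\big(V(Q[t+1])-V(Q[t])\big)\le B-2N+E\Big(\sum_i(\rho_i-s_i[t])Q_i[t]\Big). \tag{5}$$

Let $G_i[t]=M[t]-Q_i[t]$ be the gap of link $i$, so that $0\le G_i[t]\le M[t]$. Omitting $t$ and substituting $Q_i=M-G_i$ gives
$$
\begin{aligned}
\sum_i(\rho_i-s_i)Q_i
&=\Big(\sum_i\rho_i-1\Big)M+\sum_i\Big(\frac1{\delta_i}-\rho_i\Big)G_i+\sum_i\Big(s_i-\frac1{\delta_i}\Big)G_i\\
&\le-\gamma M+\sum_i\Big(s_i-\frac1{\delta_i}\Big)G_i .
\end{aligned} \tag{6}
$$
For the inequality, let $J=\{i:(1/\delta_i-\rho_i)G_i\le0\}$. This set is nonempty because it contains a longest queue. The middle term is at most $M\sum_{i\notin J}(1/\delta_i-\rho_i)$, and (3) applies.

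Now fix a frame $F$ of link $i$. Every service of $i$ in $F$ after the first follows rule 2, and so has $G_i=0$. Since $|F|=\delta_i$,
$$\sum_{t\in F}\Big(s_i[t]-\frac1{\delta_i}\Big)G_i[t]\le\max_{t\in F}G_i[t]-\min_{t\in F}G_i[t]. \tag{7}$$
From slot $t$ to slot $t+1$, the gap $G_i=\max_j(Q_j-Q_i)$ changes by at most
$$\sum_j|Q_j[t+1]-Q_j[t]|\le1+\sum_ja_j[t+1].$$
This bound has mean at most $2$, because $\gamma>0$ implies $\sum_j\rho_j<1$. The right side of (7) therefore has mean at most $2\delta_i$.

Link $i$ has $n/\delta_i$ frames in the first $n$ slots. Hence the last term of (6), summed over $t\le n$, has mean at most $2Nn$. Summing (5) over $t\le n$ proves (4). ∎

The main theorem follows by combining the three lemmas.

**Theorem 2.** Consider a collocated network with i.i.d. arrivals of finite second moment, with stability defined as in Section III.

(a) If $\sum_i1/\delta_i\le1$ and $\gamma>0$, then MSMW is stable, and
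$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^nE(M[t])\le\frac B\gamma. \tag{8}$$

(b) If some policy is stable for a nondegenerate arrival law, then MSMW is stable for that law.

(c) MSMW is throughput-optimal in the sense of Definition 2. We have $\Lambda'=\Lambda=\{\lambda\ge0:\gamma>0\}$ when $\sum_i1/\delta_i\le1$, and both sets are empty otherwise.

*Proof.* (a) Lemma 2 gives (ii). Dividing (4) by $\gamma n$ and using $V\ge0$ gives (8) along multiples of $T$. The terms are nonnegative, so (8) holds in full, and (2) follows from $\sum_iQ_i\le NM$.

Next, (4) with $n=T$ and $Q[1]=q$ gives
$$E(V(X_1)\mid X_0=q)-V(q)\le BT-\gamma\max_iq_i. \tag{9}$$
Theorem 1, with $b=BT+1$ and the bounded set $C=\{q\ge0:\max_iq_i\le b/\gamma\}$, yields positive recurrence.

(b) Lemma 1 supplies the hypotheses of (a).

(c) If $\lambda\in\Lambda$, Lemma 1 applied to independent Poisson arrivals gives $\sum_i1/\delta_i\le1$ and $\gamma>0$. These conditions give $\lambda\in\Lambda'$ by (a), and $\Lambda'\subseteq\Lambda$ by definition. ∎

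## V. Discussion

This section explains the two conventions of Section III. Neither part is needed for the proof of Theorem 2.

### A. Boundary of the Capacity Region

The argument in [1] works under the condition of its Lemma 3, which can be written as $\sum_i\max\{\rho_i,1/\delta_i\}<1$. This implies both hypotheses of Theorem 2(a), so all those rate vectors are covered, whether or not the law is degenerate. Theorem 2(a) also covers the case where $\sum_i1/\delta_i=1$ and every $\rho_i<1/\delta_i$, in which that condition fails.

By Lemma 1 and Theorem 2(a), another policy can be stable while MSMW is not only if $\gamma=0$ and the law is degenerate. This exception does occur.

Let $N=2$, $\delta_1=\delta_2=3$ and $a_1[t]=2/3$. Let $a_2[t]$ equal $2$ with probability $0.1$ and $0$ otherwise. The cyclic schedule $1,1,2$ is stable. Indeed, $Q_1$ is eventually periodic, and $Q_2$ receives bounded work of mean $0.6$ for each unit of service.

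Under MSMW, link 1 receives two units of work and at most two services per frame. So $Q_1[3k+1]$ never decreases, and it increases by at least one whenever link 2 wins the third slot of a frame. Almost surely there are arbitrarily long runs with $a_2[t]=2$, during which $Q_2$ grows by at least one per slot. If $Q_1$ stayed bounded, link 2 would therefore win infinitely often, a contradiction. Hence $Q_1[t]\to\infty$ almost surely, and nondegeneracy cannot be dropped from Theorem 2(b).

### B. Recurrence of Individual States

In the lattice case of Section III-B, Theorem 2(a) gives ordinary positive recurrence. It also does so for arbitrary link rates when $P(A[t]=0)>0$. By Lemma 2, a fixed number of slots without arrivals leads from any state of $C$ to the empty state, which therefore has finite mean hitting and return times.

In general, however, no individual state need recur. Let $N=3$, $\delta=(8,4,4)$ and $r_ic_i=100\sqrt2$. Take independent arrivals, with $A_1,A_2$ uniform on $\{48,49\}$ and $A_3$ uniform on $\{0,1\}$. Then $1/3<a_1,a_2<0.35$ and $a_3<0.01$, so $\gamma>0$.

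The cyclic schedule $2,3,1,2,2,3,1,1$ meets all the constraints. In every cycle it offers each link strictly more service than the largest possible arriving work. Each queue is thus emptied at bounded intervals, and only finitely many states occur.

Under MSMW, induction shows that each block of four slots begins with link 2 and then link 3, whose queue stays below $0.04$. At its first service in a block, link 1 has accumulated at least three slots of arrivals, so $Q_1>1$. A second service in that block falls in the fourth slot and follows rule 2, so again $Q_1\ge Q_2>1$.

Thus the positive part in (1) never truncates $Q_1$. We have $Q_1[t]=n_t/(100\sqrt2)-m_t$ with integers $n_t,m_t$, where $n_t$ is strictly increasing. By irrationality, $Q_1$ never takes the same value twice.

## VI. Conclusion

MSMW departs from the longest queue at most once per frame of each link. Charging each departure to its own frame gives a single drift inequality. Together with two counting arguments, this proves throughput optimality in collocated networks under the conventions of Section III. The proof relies on having one transmission per slot, and we make no claim about general conflict graphs.

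## Appendix A

This appendix is needed only if (2) is replaced by the stronger condition $\sup_t\sum_iE(Q_i[t])<\infty$. Lemma 1 still applies, so it suffices to derive this condition from (9).

We use a standard symmetrization and Kingman's bound [11]. The latter says that a random walk started at $0$, whose i.i.d. steps have mean $-\eta<0$ and variance $v<\infty$, has expected supremum at most $v/(2\eta)$.

Let $W_k=\|X_k\|_2$ and $\eta=\gamma/(2\sqrt N)$. By (1),
$$|W_{k+1}-W_k|\le D_k:=T+\sum_{t=kT+2}^{(k+1)T+1}\sum_ia_i[t].$$
The $D_k$ are identically distributed and square integrable, and $D_k$ is independent of $X_k$. By (9),
$$E(W_{k+1}^2\mid X_k)\le W_k^2+2BT-4\eta W_k,$$
which is at most $(W_k-\eta)^2$ when $W_k\ge BT/\eta$. Since $BT/\eta>\eta$, it follows in all cases that
$$E(W_{k+1}\mid X_k)\le h(W_k),\qquad h(w)=\max\{w-\eta,L\},\quad L=BT/\eta+E(D_0).$$

Condition on $X_k$, and write $h=h(W_k)$. Let $(W',D')$ be an independent copy of $(W,D)=(W_{k+1},D_k)$, and let $\sigma$ be an independent fair sign. For every nondecreasing convex Lipschitz function $\phi$,
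$$
\begin{aligned}
E\phi(W)&\le E\phi(h+W-EW)\le E\phi(h+W-W')\\
&=E\phi(h+\sigma|W-W'|)\le E\phi(h+\sigma(D+D')).
\end{aligned}
$$
The four steps use monotonicity, Jensen's inequality, symmetry, and convexity together with $|W-W'|\le D+D'$.

Let $Y_0,Y_1,\dots$ be i.i.d. copies of $\sigma(D+D')$, independent of $W_0$. Set $U_0=W_0$ and $U_{k+1}=h(U_k)+Y_k$. The map $w\mapsto E\phi(h(w)+Y_0)$ is again nondecreasing, convex and Lipschitz. Induction therefore gives $E\phi(W_k)\le E\phi(U_k)$ for all such $\phi$.

Finally, $R_k=(U_k-\eta-L)^+$ satisfies $R_{k+1}=(R_k+Y_k-\eta)^+$. Unrolling this recursion and applying Kingman's bound gives
$$E(W_k)\le E(U_k)\le L+\eta+E(R_0)+\frac{E(Y_0^2)}{2\eta}.$$
The mean total queue length grows by at most $T$ between consecutive slots of the form $kT+1$. It is therefore bounded uniformly in $t$. ∎
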